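# Sharp Tail Thresholds for Blackwell Optimality and Reward Translation in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning for ω-regular objectives on continuous-time Markov decision processes (CTMDPs) rests on two facts. One pure schedule is optimal for all small discount rates, and such a schedule maximizes the long-run fraction of time spent in accepting states. Falah, Guha, and Trivedi prove both for finite models with exponential residence times. We determine how heavy the residence times can be before each fact fails.

Blackwell optimal schedules exist in all finite semi-Markov models with residence-time tails $O(e^{-ct^\beta})$ if and only if $\beta\ge 1/2$. For general moment bounds, the exact criterion is Carleman's condition. Below the threshold, *every* summable decreasing sequence of discount rates is the set of switching points of a two-state model. The threshold is $1/3$ for mixtures of exponentials, and $1/2$ for the return times of countable CTMDPs. The long-run objective is more robust: its reward translation stays correct whenever means are finite. Under any non-integrable tail bound, however, there is a two-state model of value $1$ in which every finite-memory schedule has value $0$.

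## 1 Introduction

Model-free reinforcement learning (RL) usually optimizes discounted reward, while temporal specifications concern the long run. Falah, Guha, and Trivedi (2023) connect the two for CTMDPs. Their *expectation semantics* asks for the largest long-run fraction of time in the accepting states of a Büchi automaton. They pay a unit reward rate in those states and let the discount rate approach zero. Their conclusion points to models beyond CTMDPs. *This paper finds the exact tail conditions under which their results extend, and constructs counterexamples under every weaker bound of the same form.*

**The Role of Exponential Delays.** Theorem 1 of Falah et al. states that a finite CTMDP has a *Blackwell optimal* schedule: a pure schedule that is optimal for all small discount rates. Their Lemma 3 states that pure schedules suffice for the expectation semantics on the product with the automaton. The first proof uses uniformization, which needs exponential delays. Semi-Markov decision processes (SMDPs) allow arbitrary delays.

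**Blackwell Optimality.** The finite theory goes back to Blackwell (1962) and Veinott (1969). Current work bounds the threshold discount in finite models (Allamigeon et al. 2026). Denardo (1971) treats finite SMDPs by expansions whose length depends on the number of finite moments. To our recollection he already notes that Blackwell optimal schedules can fail to exist, and we claim no novelty for bare non-existence.

Existence theorems are known for countable and Borel models (Dekker and Hordijk 1988, 1991; Hordijk and Yushkevich 1999; Prieto-Rumeau and Hernández-Lerma 2005). They use a convergent Laurent series for the discounted value. The transform of a delay has a convergent series at zero only if the delay has an exponential moment. We keep the lexicographic method of these papers but allow the series to diverge. In the countable case we assume bounded rewards and a common recurrent state, so our theorem does not subsume theirs.

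**Quasi-Analyticity.** The exponent $1/2$ is familiar from the Stieltjes moment problem and from boundary uniqueness for analytic functions (Carleson 1952). The closest analogue of our dichotomy is Pavlov's theorem on the eigenvalues of Schrödinger operators with complex potentials; see Borichev, Frank, and Volberg (2018). Our counterexample multiplies a Blaschke product by a flat function, a standard device (Taylor and Williams 1970). We prove the required estimate for arbitrary moment bounds.

**Infinite Means.** Kesten (1970) and Erickson (1973) compare sums of independent variables with infinite means. Durrett, Kesten, and Lawler (1991) study what alternating between distributions can achieve. We use these ideas in a control problem. Mean-payoff objectives are known to need infinite memory in countable MDPs (Mayr and Munday 2021). Our example has two states and fits under any prescribed non-integrable tail.

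**Contributions.**

1. We show that Carleman's condition is necessary and sufficient for Blackwell optimality throughout a moment class of finite SMDPs. When it fails, we determine which sequences of switching rates occur.
2. We prove the corresponding dichotomy for exponential delays with hidden random rates.
3. We prove Blackwell optimality for countable models whose return times need not have an exponential moment. The condition is sharp even for uniform CTMDPs.
4. We show that a finite mean is the exact limit of finite-state reward translation for the expectation semantics.

Complete proofs are in the appendix.

## 2 Exponential Vs. Heavy-Tailed Delays

All our counterexamples come from one structure. A *repair model* alternates between an accepting state $\mathsf{up}$ and a rejecting state $\mathsf{down}$. In $\mathsf{down}$, the controller chooses one of two crews, $+$ or $-$, with repair times $\tau_+$ and $\tau_-$.

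Suppose the time in $\mathsf{up}$ is exponential with rate $1$, and put $\varphi_\pm(\alpha)=\mathbb E e^{-\alpha\tau_\pm}$. At discount rate $\alpha$, always using one crew gives
$$V^\pm_\alpha(\mathsf{up})=\frac1{1+\alpha-\varphi_\pm(\alpha)},\qquad V^\pm_\alpha(\mathsf{down})=\varphi_\pm(\alpha)V^\pm_\alpha(\mathsf{up}).\tag{1}$$
The better crew is therefore the one with the larger transform.

**Example 1 (Which crew?).**

- **Exponential repairs.** The crew with the higher rate is better for every $\alpha$.
- **Perturbed log-normal repairs.** Let $\log\tau$ be standard normal, and let $p$ be the density of $\tau$. Give $\tau_\pm$ Stieltjes' densities $p(t)(1\pm\sin(2\pi\log t))$. Then $\varphi_+-\varphi_-=2I$, where $I(\alpha)=\mathbb E[e^{-\alpha\tau}\sin(2\pi\log\tau)]$.

  Symmetry gives $I(0)=0$, and shifting the Gaussian gives $I'(\alpha)=-\sqrt e\,I(e\alpha)$. If $I\ge0$ near $0$, these identities give $I\le0$ near $0$, and conversely. Either case would force the analytic function $I$ to vanish identically, contradicting uniqueness of Laplace transforms. So the better crew changes infinitely often as $\alpha\downarrow0$.

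We will see that the same behavior occurs with much lighter tails.

## 3 Preliminaries

**Semi-Markov Decision Processes.** An SMDP has a finite or countable state set $S$ and finitely many actions in each state. After action $a$ in state $s$, it waits for a time distributed as $\tau_{s,a}\in(0,\infty)$. Independently, it moves to $s'$ with probability $P(s,a,s')$. It is a CTMDP if every $\tau_{s,a}$ is exponential.

Put $\varphi_{s,a}(\alpha)=\mathbb E e^{-\alpha\tau_{s,a}}$. We assume
$$\theta:=\sup_{s,a}\varphi_{s,a}(1)<1,$$
which holds in all finite SMDPs and all CTMDPs with bounded rates. Jensen's inequality gives $\varphi_{s,a}(\alpha)\le\theta^\alpha$ for $\alpha\le1$.

**Schedules.** A schedule may randomize and use the whole timed history. It is *pure* if it is deterministic and stationary. It has *finite memory* if it is implemented by a finite-state machine. Such a machine may randomize, and its updates may depend on the residence time just observed.

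For $n\ge0$, let $X_n$ and $Y_n$ be the $n$-th state and action. Let $T_n$ be the time at which $X_n$ is entered, with $T_0=0$.

**Rewards.** Fix reward rates $r:S\to[0,1]$, and write $r_t=r(X_n)$ for $T_n\le t<T_{n+1}$. Define
$$V^\pi_\alpha(s)=\mathbb E^\pi_s\int_0^\infty e^{-\alpha t}r_t\,dt,\qquad \mathsf{ESat}^\pi(s)=\mathbb E^\pi_s\Big[\liminf_{n\to\infty}\frac1{T_n}\int_0^{T_n}r_t\,dt\Big].$$
We work directly on the product with the automaton. When $r$ is the indicator of its accepting states, $\mathsf{ESat}$ is the expected satisfaction time of Falah et al.

We use two standard facts (Puterman 1994, Section 11.3). For every $\alpha>0$, some pure schedule is *$\alpha$-optimal*, meaning that it maximizes $V_\alpha$ in all states. For pure $\sigma$, the value $V^\sigma_\alpha$ is the unique bounded solution of $A_\alpha(s,\sigma(s))=0$, where
$$A_\alpha(s,a)=r(s)\frac{1-\varphi_{s,a}(\alpha)}\alpha+\varphi_{s,a}(\alpha)\sum_{s'}P(s,a,s')V^\sigma_\alpha(s')-V^\sigma_\alpha(s)$$
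is the *advantage* over $\sigma$. Telescoping gives, for every schedule $\pi$,
$$V^\pi_\alpha(s)-V^\sigma_\alpha(s)=\mathbb E^\pi_s\sum_{n\ge0}e^{-\alpha T_n}A_\alpha(X_n,Y_n).\tag{2}$$

**Carleman's Theorem.** Suppose a finite positive measure on $[0,\infty)$ has finite moments $m_k$ with $\sum_{k\ge1}m_k^{-1/(2k)}=\infty$. Then no other positive measure on $[0,\infty)$ has the same moments (Schmüdgen 2017, Chapter 4).

## 4 Problem Statement

**Small Discount Rates.** A pure schedule is *Blackwell optimal* if it is $\alpha$-optimal for all sufficiently small $\alpha$. A schedule $\sigma$ is *weakly Blackwell optimal* if, for every $s$ and $\pi$, we have $V^\sigma_\alpha(s)\ge V^\pi_\alpha(s)$ below a threshold that may depend on $s$ and $\pi$. The weak notion is the usual one for infinite models.

In a finite SMDP, $\alpha>0$ is a *switching rate* if the set of optimal pure schedules is not constant on any neighborhood of $\alpha$.

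**Moment Classes.** A *gauge* is a nondecreasing sequence $L=(L_k)_{k\ge1}$ with $L_1\ge1$. A nonnegative random variable $\tau$ is *$L$-bounded* if $\|\tau\|_k:=(\mathbb E\tau^k)^{1/k}=O(L_k)$. The gauge is *Carleman* if
$$\sum_kL_k^{-1/2}=\infty.$$
For $L_k=k^{1/\beta}$, being $L$-bounded is equivalent to $\Pr(\tau>t)=O(e^{-ct^\beta})$ for some $c>0$. This gauge is Carleman exactly when $\beta\ge1/2$.

**Problem (Admissible Delays).** Which bounds on the delays guarantee a Blackwell optimal schedule? Which allow a finite-state reward translation for the expectation semantics?

Section 5 answers the first question and Section 6 the second.

## 5 Limits of Blackwell Optimality

**Finite Models.** When all moments are finite, the difference between two pure schedules has an asymptotic series in $\alpha$. Its first nonzero coefficient decides which schedule is eventually better. Carleman's condition ensures that a difference with no such coefficient is identically zero. Without the condition, a zero series can hide any pattern of sign changes that a bounded analytic function allows.

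**Theorem 1.** *Let $L$ be a gauge.*

1. *If $L$ is Carleman, every finite SMDP with $L$-bounded residence times has a Blackwell optimal schedule.*
2. *Suppose $L$ is not Carleman. For every sequence $\alpha_1>\alpha_2>\dots>0$ with $\sum_i\alpha_i<\infty$, some repair model with $L$-bounded residence times has exactly the switching rates $\alpha_i$. No schedule of this model is even weakly Blackwell optimal.*
3. *In every finite SMDP, the switching rates in $(0,1]$ have a finite sum.*

Thus tails $e^{-\sqrt t}$ allow only finitely many switches near zero. Tails $e^{-t^{0.49}}$ allow every infinite switching sequence near zero that is possible with no tail assumption at all. The proof is in Appendix A.

**Hidden Rates.** A smaller departure from CTMDPs keeps the delays exponential but draws an unobserved rate at each visit. A *hidden-rate* model has $\tau_{s,a}=\Theta_{s,a}E$, where $E$ is exponential with rate $1$ and independent of $\Theta_{s,a}>0$.

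**Theorem 2.** *All finite hidden-rate models with $L$-bounded variables $\Theta_{s,a}$ have a Blackwell optimal schedule if and only if $L$ is Carleman. If $L$ is not Carleman, a sequence $\alpha_1>\alpha_2>\cdots$ tending to $0$ is the set of switching rates of such a model if and only if $\sum_i\sqrt{\alpha_i}<\infty$.*

Since $\|\Theta E\|_k=(k!)^{1/k}\|\Theta\|_k$, a residence-time tail $O(e^{-ct^\beta})$ with $\beta\le1$ corresponds to $\|\Theta\|_k=O(k^{1/\beta-1})$. For hidden rates, the exact condition is therefore $\beta\ge1/3$. The proof is also in Appendix A.

**Countable Models.** With infinitely many states, even exponential steps can add up to heavy-tailed excursions. Fix a state $o$. Let $N=\min\{n\ge1:X_n=o\}$ and $R=T_N$, with $R=\infty$ if there is no such $n$. Call the model *$L$-recurrent* if, for some $o$ and some constants $C_s$,
$$\sup_\pi\mathbb E^\pi_sR^k\le(C_sL_k)^k\qquad\text{for all }s\in S,\ k\ge1.$$

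**Theorem 3.** *If $L$ is Carleman, every $L$-recurrent countable SMDP has a pure weakly Blackwell optimal schedule. If $L$ is not Carleman, some $L$-recurrent countable CTMDP has no weakly Blackwell optimal schedule. This CTMDP has all exit rates equal to $1$ and only one state with a choice.*

The proof is in Appendix B.

In these counterexamples, the values of the two crews differ by $O(\alpha^k)$ for every $k$. What fails is the stabilization of the optimal schedule, not its long-run value. The next section shows where the value is lost too.

## 6 Limits of the Expectation Semantics

**Finite Means.** To solve the expectation semantics by discounting, we need every optimal pure schedule for small $\alpha$ to maximize $\mathsf{ESat}$. It need not be the same schedule for each $\alpha$. Finite means suffice for this, by a classical vanishing-discount argument (cf. Denardo 1971).

**Infinite Means.** We divide the long repair times into widely separated bands, giving odd bands to one crew and even bands to the other. A crew used with positive frequency repeatedly produces repairs that dwarf all earlier up-time. A controller that counts repairs can avoid each band until it has earned enough up-time to absorb it.

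**Theorem 4.** *Let $\xi$ be a random variable in $(0,\infty)$. Consider the finite SMDPs with $\Pr(\tau_{s,a}>t)\le\Pr(\xi>t)$ for all $s,a,t$.*

1. *If $\mathbb E\xi<\infty$, then in each such model, for all sufficiently small $\alpha$, every $\alpha$-optimal pure schedule maximizes $\mathsf{ESat}$ over all schedules.*
2. *If $\mathbb E\xi=\infty$, the class contains a repair model in which some schedule has $\mathsf{ESat}(\mathsf{up})=1$, while every finite-memory schedule has $\mathsf{ESat}(\mathsf{up})=0$.*

A stationary schedule on the product with a finite reward machine has finite memory. Part 2 therefore defeats every method that returns such a schedule, whatever its machine, rewards, discount rate, or learning algorithm. It applies even to tails of order $1/(t\log t)$. The proof is in Appendix C.

## 7 Conclusion

The two foundations of the approach of Falah et al. have different limits. Blackwell optimality extends exactly to Carleman's condition, well beyond exponential moments. Finite-state translation of the expectation semantics extends exactly to finite means. Between the two thresholds, discounting still gives the right long-run value, but the optimal schedule may never settle. These are statements about classes of models, and a particular heavy-tailed model may still behave well.

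# Appendix

Throughout, $C$ is a constant that may change between occurrences. It never depends on the order of a moment or derivative.

## A Proofs from Section 5: Finite Models

### Existence

Let $\mathcal C_L$ consist of the transforms $\int e^{-\alpha t}d\nu(t)$ of finite signed measures on $[0,\infty)$ that satisfy, for some $C$,
$$\int t^k\,d|\nu|\le(CL_{2k})^k\qquad(k\ge1).$$

**Lemma 5.**

1. *$\mathcal C_L$ is a ring containing the constants.*
2. *If $\tau$ is $L$-bounded, $\mathcal C_L$ contains $\mathbb Ee^{-\alpha\tau}$. It also contains $\int_0^\infty e^{-\alpha t}\psi(t)\,dt$ whenever $0\le\psi(t)\le\Pr(\tau>t)$.*
3. *Each $f\in\mathcal C_L$ has an asymptotic power series as $\alpha\downarrow0$. If $L$ is Carleman and the series is zero, then $f\equiv0$.*

*Proof.* Products correspond to convolutions, so part 1 follows from $(t+u)^k\le2^k(t^k+u^k)$. Part 2 follows from $L_k\le L_{2k}$ and
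$$\int t^k\psi(t)\,dt\le\mathbb E\tau^{k+1}\le\|\tau\|_2\|\tau\|_{2k}^k.$$

For part 3, Taylor's theorem gives the coefficients $(-1)^k\int t^kd\nu/k!$. If they all vanish, $\nu^+$ and $\nu^-$ have the same moments. Monotonicity of $L$ gives $\sum_kL_{2k}^{-1/2}=\infty$, so Carleman's theorem yields $\nu^+=\nu^-$. ∎

**Proof of Theorem 1, parts 1 and 3.** For pure $\sigma$, let $M_\sigma$ be the matrix with entries $\varphi_{s,\sigma(s)}(\alpha)P(s,\sigma(s),s')$. Its spectral radius is below $1$, so $\Delta_\sigma=\det(I-M_\sigma)>0$. By Cramer's rule, each *comparison function*
$$H(\alpha)=\alpha\,\Delta_\sigma\Delta_{\sigma'}\big(V^\sigma_\alpha(s)-V^{\sigma'}_\alpha(s)\big)$$
is a real polynomial in the transforms $\varphi_{s,a}(\alpha)$. There are finitely many comparison functions, and their signs determine the optimal pure schedules.

In part 1, each $H$ lies in $\mathcal C_L$. By Lemma 5, it is identically zero or has a constant strict sign near $0$. The set of optimal pure schedules is therefore constant near $0$.

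For part 3, every switching rate is a zero of some $H\not\equiv0$. Each $H$ is bounded and analytic on $\operatorname{Re}\alpha>0$. Its zeros satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$, which proves the claim. ∎

Part 1 also allows the lump-sum action rewards $c(s,a)$ of Falah et al. The one-step reward $c(s,a)+r(s)(1-\varphi_{s,a})/\alpha$ lies in $\mathcal C_L$ by Lemma 5, so the same argument applies to $H/\alpha$.

### A Flat Function with Prescribed Zeros

Suppose $L$ is not Carleman. Put
$$\lambda_1=\lambda_2=1,\qquad\lambda_{j+2}=L_j^{-1/2},\qquad\Pi_m=\prod_{j\le m}\lambda_j^{-2}.$$
The sequence $(\lambda_j)$ is nonincreasing and summable, so $j\lambda_j$ is bounded. Hence
$$\Pi_{k+2}\le L_k^k,\qquad(m!)^2\le C^m\Pi_m,\qquad k^2\le CL_k.\tag{3}$$
Given distinct positive numbers $a_i$ with finite sum, define
$$F(z)=\prod_i\frac{z-a_i}{z+a_i}\ \prod_j\Big(\frac z{z+\lambda_j}\Big)^2.$$
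Both products converge locally uniformly on $\mathbb C\setminus(-\infty,0]$. Thus $F$ is analytic there and real on the positive axis. Its zeros are exactly the $a_i$, and they are simple.

**Lemma 6.** *Let $K=3\sum_ia_i+4\sum_j\lambda_j$.*

1. *If $z\ne0$, $0\le\delta\le|z|/2$, and $\operatorname{Re}z\ge-\delta$, then $|F(z)|\le e^{K\delta/|z|^2}\Pi_m|z|^{2m}$ for every $m\ge0$.*
2. *For every $m\ge1$, we have $|F^{(m)}|\le C^m\Pi_m$ throughout $\operatorname{Re}z>0$.*

*Proof.* For $b>0$, put $x=2b\delta/(|z|^2+b^2)$. Then $x\le1/2$ and $x\le2b\delta/|z|^2$. Moreover,
$$|z+b|^2\ge(|z|^2+b^2)(1-x),\qquad|z-b|^2\le(|z|^2+b^2)(1+x).$$
Using $1+x\le e^x$ and $(1-x)^{-1}\le e^{2x}$, we obtain
$$\Big|\frac{z-b}{z+b}\Big|\le e^{3b\delta/|z|^2},\qquad\Big|\frac z{z+b}\Big|^2\le e^{4b\delta/|z|^2}\min\Big(1,\frac{|z|^2}{b^2}\Big).$$
Multiplying these bounds proves part 1.

For part 2, fix $z_0$ with $\operatorname{Re}z_0>0$. Put $d=|z_0|$ and $\delta=\min(d/3,md^2)$. On the disc $|z-z_0|\le\delta$, we have $2d/3\le|z|\le4d/3$. Part 1 applies there, with $\delta/|z|^2\le9m/4$.

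If $\delta=md^2$, Cauchy's estimate gives
$$|F^{(m)}(z_0)|\le\frac{m!}{(md^2)^m}\,e^{9Km/4}\,\Pi_m(4d/3)^{2m}\le C^m\Pi_m.$$
Otherwise $d/3<md^2$, so $\delta>1/(9m)$. Part 1 with exponent $0$, followed by (3), gives
$$|F^{(m)}(z_0)|\le m!\,(9m)^me^{9Km/4}\le C^m(m!)^2\le C^m\Pi_m.\qquad∎$$

**Proof of Theorem 1, part 2.** Take $a_i=\alpha_i/(1+\alpha_i)$, and expand
$$F(1-z)=\sum_{n\ge0}c_nz^n\qquad(|z|<1).$$
The coefficients are real. Lemma 6 and Cauchy's coefficient estimate give $|c_n|\le1$, and $(n/2)^m|c_n|\le C^m\Pi_m$ for $n\ge2m$. Taking $m=k+2$ and using (3), we get, for $k\ge1$,
$$\sum_n(n+k)^k|c_n|\le2m(3m)^k+C^kL_k^k\sum_{n\ge2m}n^{-2}\le(CL_k)^k.\tag{4}$$

In particular, $\sum_n|c_n|<\infty$, and $\sum_nc_n=\lim_{z\downarrow0}F(z)=0$. Since $F\not\equiv0$, the positive and negative parts $c_n^+$ and $c_n^-$ have the same total $\kappa>0$.

With probability $c_n^\pm/\kappa$, let $\tau_\pm$ be a sum of $n+1$ independent exponentials of rate $1$. Such a sum has $k$-th moment $(n+1)\cdots(n+k)$. By (4), both repair times are $L$-bounded. By (3), so is the exponential up-time. Finally,
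$$\varphi_+(\alpha)-\varphi_-(\alpha)=\frac1\kappa\sum_n\frac{c_n}{(1+\alpha)^{n+1}}=\frac1{\kappa(1+\alpha)}F\Big(\frac\alpha{1+\alpha}\Big).$$
This function vanishes exactly at the $\alpha_i$ and changes sign at each. By (1), these are the switching rates.

A weakly Blackwell optimal schedule would eventually be at least as good as both pure schedules from $\mathsf{down}$. Its first choice gives positive probability to some crew. For arbitrarily small $\alpha$, that crew has a negative advantage over the other pure schedule, while all remaining advantages are zero. Equation (2) gives a contradiction. ∎

### Hidden Rates

**Proof of Theorem 2.** Here $\varphi_{s,a}(\alpha)=\mathbb E(1+\alpha\Theta_{s,a})^{-1}$.

*Existence.* Let $L$ be Carleman, and let $d\ge1$ bound the degree of a comparison function $H$. Feynman's formula states that, for $U$ uniform on the probability simplex and $x_i\ge0$,
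$$\prod_{i=1}^d(1+\alpha x_i)^{-1}=\mathbb E\Big(1+\alpha\sum_iU_ix_i\Big)^{-d}.$$
Apply it to each monomial of $H$, using independent copies of the $\Theta_{s,a}$ and padding with zeros. This gives
$$H(\alpha)=\int(1+\alpha x)^{-d}\,d\nu(x),\qquad\int x^k\,d|\nu|\le(CL_k)^k,$$
for a finite signed measure $\nu$ on $[0,\infty)$. The asymptotic coefficients of $H$ are $\binom{-d}k\int x^kd\nu$. If they all vanish, Carleman's theorem gives $\nu=0$. We conclude as in Theorem 1.

*Necessity of summability.* On $\operatorname{Re}z>0$, both $z$ and
$$z\varphi_{s,a}(z^2)=\mathbb E(z^{-1}+z\Theta_{s,a})^{-1}$$
are analytic with positive real part. Any such function $p$ is the quotient of the bounded functions $p/(1+p)$ and $1/(1+p)$. Hence $H(z^2)$ is a quotient of bounded analytic functions. If it is not identically zero, its zeros satisfy the Blaschke condition. Thus $\sum_i\sqrt{\alpha_i}<\infty$.

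*Construction.* Suppose $L$ is not Carleman and $\sum_i\sqrt{\alpha_i}<\infty$. Take $a_i=\sqrt{\alpha_i}$, and put $\Psi(w)=F(w^{-1/2})$ on $\mathbb C\setminus(-\infty,0]$. This function extends continuously to each side of the open cut. Lemma 6 with $\delta=0$ gives
$$|\Psi(w)|\le\min\big(1,L_k^k|w|^{-k-2}\big)\qquad(k\ge1).$$
Cauchy's formula on a keyhole contour now yields
$$\Psi(w)=\int_0^\infty\frac{h(x)}{w+x}\,dx,\qquad h(x)=-\frac1\pi\operatorname{Im}\Psi(-x+i0).$$
The bound on $\Psi$ shows that $h$ is integrable and $\int x^k|h|\le1+L_k^k$. It also gives $\int h=\lim_{w\to+\infty}w\Psi(w)=0$.

Put $\kappa=\int h^+=\int h^->0$, and give $\Theta_\pm$ the densities $h^\pm/\kappa$. These variables are $L$-bounded. In the resulting repair model,
$$\varphi_+(\alpha)-\varphi_-(\alpha)=\frac{F(\sqrt\alpha)}{\kappa\alpha}.$$
By (1), the better crew alternates exactly at the $\alpha_i$. ∎

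## B Proofs from Section 5: Countable Models

Consider an $L$-recurrent SMDP, and put $W_m(s)=\sup_\pi\mathbb E^\pi_s(1+R)^m<\infty$.

**Lemma 7.** *For every state $s$, integer $m\ge1$, and $\eta>0$, there is a finite $Z\subseteq S$ such that every schedule $\pi$ satisfies*
$$\mathbb E^\pi_s\sum_{n<N}W_m(X_n)\mathbf 1[X_n\notin Z]\le\eta.$$

*Proof.* Since $\mathbb Ee^{-T_n}\le\theta^n$, we have, uniformly in $\pi$,
$$\Pr(N>n)\le\Pr(R>\sqrt n)+\Pr(T_n\le\sqrt n)\le W_8(s)n^{-4}+e^{\sqrt n}\theta^n=O(n^{-4}).$$

Jensen's inequality gives $W_m^2\le W_{2m}$. We also have
$$\mathbb E^\pi_s\big[\mathbf 1[n<N]\,W_{2m}(X_n)\big]\le W_{2m}(s).$$
To see this, follow $\pi$ for $n$ steps and then use a schedule that nearly attains $W_{2m}(X_n)$. On $\{n<N\}$, the total return time is at least the remaining return time.

By Cauchy–Schwarz, the $n$-th term in the lemma is therefore at most
$$\big(W_{2m}(s)\Pr(N>n,\ X_n\notin Z)\big)^{1/2}.$$
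The terms with $n\ge n_0$ sum to $O(1/n_0)$, whatever $Z$ is. Choose $n_0$ to make this at most $\eta/2$. Because action sets are finite, induction gives a finite $Z$ that contains $X_0,\dots,X_{n_0}$ with probability arbitrarily close to $1$, uniformly in $\pi$. This makes the remaining terms sum to at most $\eta/2$. ∎

**Proof of Theorem 3.** First let $L$ be Carleman.

*Step 1: expansions.* Fix a pure schedule $\sigma$. Start in $s$, play $a$ once, and then follow $\sigma$. Define
$$u_{s,a}(\alpha)=\mathbb E\int_0^Re^{-\alpha t}r_t\,dt,\qquad v_{s,a}(\alpha)=\mathbb E\int_0^Re^{-\alpha t}\,dt.$$
Both lie in $\mathcal C_L$ by Lemma 5. Write $u_s,v_s$ when $a=\sigma(s)$, and put $g=u_o/v_o$. Note that $v_o(0)>0$ and $\mathbb Ee^{-\alpha R}=1-\alpha v_{s,a}$. Regeneration at $o$ gives
$$\alpha V^\sigma_\alpha(s)=g+\alpha(u_s-gv_s),\qquad A_\alpha(s,a)=(u_{s,a}-u_s)-g(v_{s,a}-v_s).$$

These two functions have asymptotic series. Call their coefficients $w^\sigma_j(s)$ and $A^{[j]}(s,a)$. Since $v_oA_\alpha(s,a)\in\mathcal C_L$, Lemma 5 shows that **an advantage whose coefficients all vanish is identically zero**.

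The coefficients of $u_{s,a}$ and $v_{s,a}$ up to order $k$ are bounded by $W_{k+2}(s)$. Their Taylor remainders are bounded by $\alpha^{k+1}W_{k+2}(s)$. Since $g$ does not depend on $(s,a)$, there are constants $K_k>0$ such that, for all $(s,a)$ and $\alpha\le1$,
$$\Big|A_\alpha(s,a)-\sum_{j\le k}A^{[j]}(s,a)\alpha^j\Big|\le K_k\alpha^{k+1}W_{k+2}(s).\tag{5}$$

*Step 2: choosing the schedule.* The pure schedules form a compact space in the product topology. We first check that each $w^\sigma_j(s)$ is continuous in $\sigma$.

If two pure schedules agree on the set $Z$ of Lemma 7, their runs from $s$ can be coupled to agree up to step $N$ with probability at least $1-\eta$. The $j$-th coefficients of $u_s$ and $v_s$ are expectations of functions of this part of the run, bounded by $(1+R)^{j+1}$. They therefore change by at most $2(\eta W_{2j+2}(s))^{1/2}$. So these coefficients are continuous, and hence so is $w^\sigma_j(s)$.

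Enumerate $S$. Successively restrict to the maximizers of $w_0(s_1),w_0(s_2),\dots$, and take the intersection. Repeat with $w_1$, then $w_2$, and so on. Compactness leaves at least one schedule $\sigma$. From now on, advantages are taken over this schedule.

We claim that the first nonzero coefficient of any advantage is negative. Suppose it is positive for $(s,a)$, and let $\sigma'$ differ from $\sigma$ only by playing $a$ in $s$. For small $\alpha$, equation (2) gives $V^{\sigma'}_\alpha\ge V^\sigma_\alpha$ in all states, with a difference of at least $A_\alpha(s,a)$ in $s$. The two families of series therefore differ. At the least order $j$ where they differ, $w^{\sigma'}_j\ge w^\sigma_j$ in all states, strictly in at least one. This contradicts the choice of $\sigma$.

*Step 3: arbitrary competitors.* Fix $s$ and a schedule $\pi$, and put
$$\mu_\alpha(x,a)=\mathbb E^\pi_s\sum_ne^{-\alpha T_n}\mathbf 1[X_n=x,\ Y_n=a].$$
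Call a pair *used* if this is positive, a property that does not depend on $\alpha$. By (2),
$$V^\pi_\alpha(s)-V^\sigma_\alpha(s)=\sum_{x,a}\mu_\alpha(x,a)A_\alpha(x,a).$$
If all used pairs have identically zero advantage, we are done.

Otherwise, let $k$ be the least order at which some used pair $(x_0,a_0)$ has a nonzero coefficient. By Step 2, all used pairs have $A^{[j]}=0$ for $j<k$ and $A^{[k]}\le0$. Since $\mu_\alpha\ge\mu_1$ for $\alpha\le1$, the pair $(x_0,a_0)$ contributes at most $-c\alpha^k$ for small $\alpha$, where $c>0$ is fixed.

Choose $0<\eta<c(1-\theta)/K_k$. Take a finite $Z\ni x_0$ that satisfies Lemma 7, with $m=k+2$, from both $s$ and $o$. The finitely many other pairs with $x\in Z$ contribute at most $0$ for small $\alpha$.

For the pairs outside $Z$, cut the run at its returns to $o$. The $i$-th return occurs no earlier than $T_i$, and $\mathbb Ee^{-\alpha T_i}\le\theta^{\alpha i}$. Apply Lemma 7 to each piece, conditionally on its past. For $\alpha\le1$, this gives
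$$\sum_{x\notin Z,\,a}\mu_\alpha(x,a)W_{k+2}(x)\le\frac\eta{1-\theta^\alpha}\le\frac\eta{(1-\theta)\alpha}.$$
By (5), these pairs contribute at most $K_k\eta\alpha^k/(1-\theta)<c\alpha^k$. Hence $V^\pi_\alpha(s)<V^\sigma_\alpha(s)$ for small $\alpha$, and $\sigma$ is weakly Blackwell optimal.

*Sharpness.* Suppose $L$ is not Carleman. Take the repair model from the proof of Theorem 1 and make its exponential phases explicit. The states are $\mathsf{down}$ and $0,1,2,\dots$, where $0=\mathsf{up}=o$. All exit rates are $1$.

State $0$ leads to $\mathsf{down}$. There, action $\pm$ leads to $n$ with probability $c_n^\pm/\kappa$. Each $n\ge1$ leads to $n-1$. This CTMDP is $L$-recurrent by (3) and (4). Its pure schedules have the values (1), so the last paragraph of the proof of Theorem 1, part 2, applies unchanged. ∎

## C Proofs from Section 6

**Proof of Theorem 4, part 1.** The running average of $r_t$ is monotone between jumps. Its lower limit along $(T_n)$ thus equals its lower limit over all times. The Abelian inequality and Fatou's lemma give
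$$\mathsf{ESat}^\pi(s)\le\liminf_{\alpha\downarrow0}\alpha V^\pi_\alpha(s)\qquad\text{for every }\pi.$$
Under a pure schedule $\sigma$, the running average converges almost surely by the strong law, since the means are finite. Hence $\alpha V^\sigma_\alpha(s)\to\mathsf{ESat}^\sigma(s)$.

A pure schedule that is optimal along a sequence of rates tending to $0$ therefore maximizes $\mathsf{ESat}$. There are finitely many pure schedules, so no other one is $\alpha$-optimal once $\alpha$ is small enough. ∎

The next lemma is a form of the results of Kesten (1970) and Erickson (1973). We include a proof. Let $\xi_i$ and $\xi_i'$ be independent copies of $\xi$, and put $G_n=\xi_1+\dots+\xi_n$.

**Lemma 8.** *If $\mathbb E\xi=\infty$, then for every integer $c\ge1$, almost surely $\xi'_n>c\,G_{cn}$ for infinitely many $n$.*

*Proof.* Put $f(x)=\Pr(\xi>cx)$. Given $(G_n)$, the events in question are independent with probabilities $f(G_{cn})$. By the Borel–Cantelli lemma and monotonicity, it suffices to prove $\sum_{n\ge0}f(G_n)=\infty$ almost surely.

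Let $m(x)=\mathbb E\min(\xi,x)$. Apply Wald's identity to the variables $\min(\xi_i,x)$, stopped when $G_n$ first reaches $x$. It gives $\sum_{n\ge0}\Pr(G_n<x)\ge x/m(x)$. Consequently,
$$\sum_{n\ge0}\mathbb Ef(G_n)\ge\frac1c\,\mathbb E\frac\xi{m(\xi)}.$$
The right side is infinite. Indeed, $m(x)$ and $x/m(x)$ are nondecreasing, so $\xi/m(\xi)$ dominates $\min(\xi,x)/m(x)$ for every $x$. The latter variables have mean $1$ but tend to $0$ as $x\to\infty$. An integrable dominating variable is therefore impossible.

Put $J_n=\sum_{i\le n}f(G_i)$. For $i\le j$, we have $f(G_j)\le f(G_j-G_i)$, and $G_j-G_i$ is independent of $G_i$. Hence $\mathbb EJ_n^2\le2(\mathbb EJ_n)^2$. The Paley–Zygmund inequality gives $\Pr(J_n\ge\mathbb EJ_n/2)\ge1/8$. Since $\mathbb EJ_n\to\infty$, the series diverges with probability at least $1/8$. The Hewitt–Savage law raises this probability to $1$. ∎

**Proof of Theorem 4, part 2.**

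*The model.* Start with $y_0=1$ and $n_0=0$. For $k=1,2,\dots$, choose the following in order.

- **(a)** Choose $x_k>y_{k-1}$ with $n_{k-1}\Pr(\xi>x_k)\le2^{-k}$.
- **(b)** Choose $y_k>x_k$ so that, with probability at least $1-2^{-k}$, some $j\ge k$ satisfies $\xi'_j\in I_k:=(x_k,y_k]$ and $\xi'_j>kG_{kj}$.
- **(c)** Choose $n_k>n_{k-1}$ so that, with probability at least $1-2^{-k}$, we have $G_n\ge2^ky_kn$ for all $n>n_k$.

Choice (b) is possible by Lemma 8 and $G_n\to\infty$. Choice (c) is possible because $G_n/n\to\infty$ almost surely.

Name the crews $0$ and $1$. For $e\in\{0,1\}$, define
$$h_e(x)=\begin{cases}x&\text{if }x\in I_k\text{ for some }k\equiv e\pmod2,\\ \min(x,1)&\text{otherwise.}\end{cases}$$
Let the up-time have the law of $\xi$, and let crew $e$ have repair time $h_e(\xi)$. Since $h_e(x)\le x$, the model satisfies the tail bound. We realize its successive up-times as $\xi_1,\xi_2,\dots$.

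*A schedule of value $1$.* For repair number $n\in(n_{k-1},n_k]$, use the crew $e\not\equiv k\pmod2$. Realize that repair time as $h_e(\xi'_n)$.

By Borel–Cantelli, almost surely two things hold for all large $k$. None of $\xi'_1,\dots,\xi'_{n_{k-1}}$ exceeds $x_k$, and the event in (c) occurs. For such $k$, none of the first $n_k$ repair times lies in $I_k$: the first $n_{k-1}$ are too short, and the others use the crew without that band.

Among the first $n$ repairs, those with times in $I_k$ therefore take total time $0$ if $n\le n_k$. Otherwise they take at most $ny_k\le2^{-k}G_n$. So for every sufficiently large $K$ and all $n$, the total time $B_n$ of the first $n$ repairs satisfies
$$B_n\le ny_K+2^{-K}G_n.$$
Let $n\to\infty$ and then $K\to\infty$. We get $B_n/G_n\to0$, so the fraction of up-time tends to $1$ almost surely.

*Finite-memory schedules have value $0$.* Realize the $j$-th repair by crew $e$ as $h_e(\xi^e_j)$, where the $\xi^e_j$ are further independent copies of $\xi$. By (b) and Borel–Cantelli, the following holds almost surely for both crews. For every large $k\equiv e\pmod2$, some $j\ge k$ satisfies
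$$h_e(\xi^e_j)>kG_{kj}.\tag{6}$$

Under a finite-memory schedule, the memory state and chosen crew at successive repairs form a finite Markov chain. Almost surely, some crew $e$ is therefore used with positive limiting frequency. On such a run, there is a constant $M$ such that, for every $j$, its $j$-th use occurs by repair number $Mj$.

Take a large $k\ge M$ with $k\equiv e\pmod2$, and take $j$ as in (6). At the end of that repair, the accumulated up-time is at most $G_{kj}$, while the elapsed time exceeds $kG_{kj}$. The fraction of up-time is then below $1/k$. Since $k$ is arbitrarily large and $j\ge k$, the lower limit of this fraction is $0$ almost surely. ∎
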